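# Must a Generative Model Know Which Data Are Real? Guarantees for Every Class of Densities under Hidden Provenance

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models are increasingly fitted to streams in which real observations and earlier model outputs are mixed without labels. Minimax theory for this problem has so far concerned finite alphabets. We treat an arbitrary class of densities, with no convexity, entropy or stability condition. Suppose the class can be learned from $n$ clean observations with squared Hellinger risk $r(n)$, and observation $s$ is real with probability $\alpha_s$. We show that some recursive learner has risk $O(r(N_t))$ at every time $t$, where $N_t=1+\sum_{s\le t}\alpha_s(\alpha_s+r(N_t))$ and the constant is universal. The bound is sharp on Hölder classes for every schedule. In particular, a fixed real fraction costs only a constant factor, and a learnable class remains learnable whenever $\sum_s\alpha_s=\infty$. Total variation behaves differently: any fixed positive fraction of synthetic data can cost an arbitrarily large factor.

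## 1 Introduction

Once a generative model is published, its outputs join the data from which its successors learn. These outputs usually carry no record of their origin, and they may come to outnumber real observations. Repeated training on them can degrade a model (Shumailov et al., 2024).

Part of the damage comes from training as though the data were clean. Part may be unavoidable, since a learner that saw the origin of each observation could simply discard the synthetic ones. This leads to the question: *if a class of distributions can be learned from clean data, how well can it be learned when the learner's own outputs return unmarked?*

Kanabar and Gastpar (2025) formulated the minimax version of this question for finite alphabets. There, a real fraction bounded away from zero costs only a constant factor. Their estimator subtracts the known synthetic component from the empirical frequencies. For a general class the argument is unavailable. Empirical frequencies may be useless, and a learner for the class has no guarantee on mixtures that fall outside it. To our knowledge, it has remained open whether even the constant-factor conclusion holds for all classes.

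We show that it holds in Hellinger distance and fails in total variation. The Hellinger result covers every schedule of real fractions, including vanishing ones, and gives the optimal rates for smooth densities. These rates have a phase transition. When real data are common, it is best to publish the current estimate and correct for it afterwards. When they are scarce, it is best to leave a small random region out of the published model, so that anything observed there is known to be real.

Section 2 discusses earlier work. Sections 3 and 4 state the upper and lower bounds. All proofs are in the Appendix.

## 2 Previous Work

Earlier analyses fall into three groups: those of particular retraining procedures, those of learners designed for the feedback loop, and general reductions for contaminated data.

In the first group, Gerstgrasser et al. (2024), Dey and Donoho (2024), and Barzilai and Shamir (2025) show that accumulating data stabilizes parametric estimators. Turgeman and Tirer (2026) give a sharp consistency criterion for iterated Gaussian estimators as the real fraction vanishes. Wang, Niu and Li (2026) consider a general learner with rate $n^{-p}$ over a convex class, and obtain the rate $t^{-\min(p,\alpha)}$, up to a logarithm, for retraining at a fixed real fraction $\alpha$. They use the mixture structure of the data to bound each error by a clean-data error plus a multiple of earlier errors. We use a recursion of this form, with a coefficient that does not depend on $\alpha$.

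In the second group, Kanabar and Gastpar (2025) obtain squared error $O(1/\sum_s\alpha_s^2)$ on a finite alphabet, under a condition on the schedule. Their lower bound contains a further term that depends on the errors of earlier models, and the two bounds separate when $\alpha_s$ decays quickly. Our Theorem 4.1 is a nonparametric counterpart of that lower bound. Kanabar and Gastpar (2026) add watermarks to the finite-alphabet model. Amin et al. (2026) study mean estimation and classification, and gather information by occasionally deploying a random classifier.

In the third group, Ben-David et al. (2023) handle additive contamination by running a clean learner on subsets of the data and then selecting among the results. We also use this plan. Trying all subsets would lose a power of the target accuracy, so we show that a much shorter random list is enough.

None of these works gives sharp nonparametric rates for a vanishing real fraction, or preserves the clean rate for an arbitrary class.

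## 3 Recursive Training under Hidden Provenance

Let $\mu$ be a $\sigma$-finite measure on a standard Borel space $\mathcal X$, not concentrated on one point. All distributions have densities with respect to $\mu$, written in lower case. Let $\mathcal P$ be any class of such distributions, and put
$$h^2(P,Q)=\int(\sqrt p-\sqrt q)^2\,d\mu\in[0,2].$$

**Definition 3.1 (Recursive training under hidden provenance).** Fix a schedule $(\alpha_t)_{t\ge1}$ in $[0,1]$ and a target $P\in\mathcal P$. The learner publishes a distribution $\widehat P_0$. Each iteration $t\ge1$ has two parts.

1. **Observation.** The learner receives $X_t$, whose law given the past is $\alpha_tP+(1-\alpha_t)\widehat P_{t-1}$.
2. **Publication.** The learner publishes $\widehat P_t$, a function of $X_1,\dots,X_t$ and its private randomness.

The risk at time $t$ is $\delta_t=\sup_{P\in\mathcal P}\mathbb E\,h^2(\widehat P_t,P)$.

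**Relation to earlier settings.** This is the model of Kanabar and Gastpar (2025), with a general class and one observation per iteration. The model that is scored is also the one that generates data, so any deliberate distortion counts as error. Our lower bounds apply to learners that publish once per batch, since these are special cases. For a fixed batch size $b$, using one observation per batch costs at most a factor $b$ in our upper bounds.

**Assumption 1 (Clean rate).** There are estimators $\mathcal L_n$, $n\ge0$, such that $\mathbb E\,h^2(\mathcal L_n,P)\le r(n)$ when $\mathcal L_n$ receives $n$ independent draws from any $P\in\mathcal P$.

**Assumption 2 (Regularity).** The function $r:[0,\infty)\to(0,2]$ is nonincreasing and equals $2$ on $[0,1]$, and $xr(x)$ is nondecreasing.

Assumption 2 concerns only the choice of upper bound. It holds for $r(x)=\min(2,Ax^{-a})$ with $A\ge2$ and $0<a\le1$. For example, the univariate log-concave densities are covered with $a=4/5$ (Kim and Samworth, 2016), although this class is neither convex nor totally bounded. More generally, if the clean risks $r_n$ tend to zero, set $r_0=2$ and
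$$r(x)=\sup_{n\ge0}r_n\min\{1,(n+1)/x\}.$$
This function satisfies both assumptions and tends to zero.

**Definition 3.2 (Effective sample size).** Let $R_t=\sum_{s\le t}\alpha_s$ and $V_t=\sum_{s\le t}\alpha_s^2$. Define $N_t$ and $N_t^\circ$ by
$$N_t=1+V_t+R_t\,r(N_t),\qquad N_t^\circ=1+R_t\,r(N_t^\circ).$$
Assumption 2 makes $r$ continuous, so each equation has exactly one solution.

**Theorem 3.3 (Rate for every class).** There is a universal constant $C$ with the following property. Under Assumptions 1 and 2, for every schedule there is a learner such that
$$\delta_t\le C\,r(N_t)\qquad\text{for all }t\ge0.$$
In particular, if $\alpha_t\ge\alpha>0$ for all $t$, then $\delta_t\le C\alpha^{-2}r(t)$.

With visible provenance, observation $s$ would be worth $\alpha_s$ clean observations. With hidden provenance it is still worth at least a constant times $\alpha_s(\alpha_s+r(N_t))$. The second term can be obtained by an explicit procedure that does not use the schedule.

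**Theorem 3.4 (Unknown schedule).** Under Assumptions 1 and 2, a single learner satisfies $\delta_t\le147\,r(N_t^\circ)$ for every schedule and every $t$. It calls the clean learner at most once per iteration.

**Corollary 3.5 (Threshold for consistency).** Suppose $\mathcal P$ has at least two members, its clean risk tends to zero, and $\alpha_t<1$ for all $t$. Then some learner has $\delta_t\to0$ if and only if $\sum_t\alpha_t=\infty$.

## 4 Lower Bounds under Hidden Provenance

We first show that both terms in the effective sample size are correct. Let $\mathcal H$ be the class of Lebesgue densities on $[0,1]^d$ that are at least $1/2$ and have $\beta$-Hölder norm at most $2$. Its clean minimax risk has order $n^{-a}$, where $a=2\beta/(2\beta+d)$ (see Yang and Barron, 1999).

**Theorem 4.1 (Lower bound for smooth densities).** There is $c>0$, depending only on $\beta$ and $d$, such that every learner for $\mathcal H$ satisfies, for every schedule and every $t$,
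$$\delta_t\ge c\Big(1+\sum_{s\le t}\alpha_s(\alpha_s+\delta_{s-1})\Big)^{-a}.$$

Earlier risks have to appear in this bound. A learner that is judged at only one time can publish useless but recognizable models until then.

**Corollary 4.2 (Optimal rate).** Let $\varepsilon_t=(1+V_t+R_t^{1/(1+a)})^{-a}$. Some learner for $\mathcal H$ has $\delta_t\lesssim\varepsilon_t$ for all $t$, and every such learner has $\delta_t\asymp\varepsilon_t$. For $\alpha_t=t^{-\gamma}$,
$$\varepsilon_t\asymp\begin{cases}t^{-a(1-2\gamma)},&0\le\gamma\le \dfrac a{1+2a},\\[2mm] t^{-a(1-\gamma)/(1+a)},&\dfrac a{1+2a}\le\gamma<1.\end{cases}$$

With visible provenance the rate would be $t^{-a(1-\gamma)}$. Hiding provenance therefore changes the exponent for every $\gamma\in(0,1)$.

One might expect Theorem 3.3 to hold in total variation (TV) as well. It fails even when the real fraction is fixed and close to one.

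**Theorem 4.3 (No constant factor in total variation).** Fix $\alpha\in(0,1)$ and let $\alpha_t=\alpha$ for all $t$. For every $C$ there are a finite class $\mathcal P$ on a finite set and a number $A\ge2$ such that:

1. some clean learner has $\sup_P\mathbb E\,\mathrm{TV}(\mathcal L_m,P)\le A/m$ for all $m\ge1$;
2. no recursive learner has $\sup_P\mathbb E\,\mathrm{TV}(\widehat P_t,P)\le CA/t$ for all $t\ge1$.

In the construction, the target contains a chain of nearly empty regions. The few real observations in each region give the location of the next. A clean learner follows the whole chain with one sample. A recursive learner must withdraw its own mass from a region before it can read that region, so it pays separately for each link.

## 5 Discussion and Future Work

In Hellinger distance, the clean rate and the schedule are enough to bound the cost of hidden provenance. No smaller bound in these terms holds for all classes, although particular classes may admit faster rates.

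Three questions remain. First, the learner in Theorem 3.3 knows the schedule, and its existence rests on a minimax theorem. We do not know when the term $V_t$ can be obtained efficiently, or without the schedule. Second, Theorem 4.3 rules out a constant factor in total variation, but does not decide whether a fixed real fraction can change a polynomial exponent. Third, our learner knows every model that contaminates its data. Streams shared by several developers would need a different analysis.

# Appendix

Appendix A proves the results of Section 3. Appendix B proves Theorem 4.1 and Corollary 4.2. Appendix C proves Theorem 4.3.

## A Upper Bounds: Technical Details and Proofs

In this appendix $C$ denotes a universal constant that may change between lines. Replacing $\mu$ by an equivalent measure, we assume it is a probability measure. We write $\|\cdot\|$ for the norm of the separable Hilbert space $H=L^2(\mu)$, and $P\phi=\int\phi\,dP$. Assumption 2 gives
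$$r(y)\le\max(1,x/y)\,r(x)\quad(x,y>0),\qquad r(x)\ge2/x\quad(x\ge1).\tag{1}$$

### A.1 Two preliminary lemmas

**Lemma A.1 (Random sample sizes).** If $m$ is a sum of independent Bernoulli variables and has mean $v$, then $\mathbb E\,r(m)\le4r(v)$.

*Proof.* The case $v=0$ is trivial. Otherwise
$$\mathbb E\frac1{1+m}=\int_0^1\mathbb E z^m\,dz\le\int_0^1e^{-v(1-z)}dz\le\frac1v.$$
By (1) and $r(0)=r(1)$, we have $r(m)\le2r(1+m)\le2\big(1+\frac v{1+m}\big)r(v)$. Take expectations. ∎

The next lemma is the Poisson functional representation of Li and El Gamal (2018). We include the short proof.

**Lemma A.2 (Choosing from a random list).** Let $\nu\ll\nu_0$ be laws on a finite set, and let $S_1,S_2,\dots$ be independent with law $\nu_0$. On an extended probability space there is an index $K$ such that $S_K\sim\nu$ and $\mathbb E\log K\le\mathrm{KL}(\nu\|\nu_0)+\log2$.

*Proof.* Let $f=d\nu/d\nu_0$. Let $\theta_1<\theta_2<\cdots$ be an independent unit-rate Poisson process, and let $K$ minimize $\theta_i/f(S_i)$. The points $(\theta_i/f(S_i),S_i)$ with $f(S_i)>0$ form a Poisson process of intensity $du\otimes\nu$. Hence the minimum $U$ is standard exponential, and $S_K\sim\nu$ is independent of $U$.

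Given $(U,S_K)$, the other points $(\theta_i,S_i)$ form a Poisson process of intensity at most $d\theta\otimes\nu_0$. Exactly $K-1$ of them have $\theta_i<Uf(S_K)$. Thus $\mathbb E[K\mid S_K]\le1+f(S_K)$. Two applications of Jensen's inequality give
$$\mathbb E\log K\le\mathbb E_\nu\log f+\mathbb E_\nu\log(1+1/f)\le\mathrm{KL}(\nu\|\nu_0)+\log 2.\qquad∎$$

### A.2 Learning when half of the data are real

**Lemma A.3 (Contraction at real fraction one half).** For every $Q$ and $m\ge0$ there is a randomized estimator $\widetilde P$, based on $m$ independent draws from $M=(P+Q)/2$, such that
$$\mathbb E\,h^2(\widetilde P,P)\le\tfrac1{32}h^2(Q,P)+Cr(m)\qquad\text{for all }P\in\mathcal P.$$

*Proof.* If $m<2$, output $Q$. Otherwise let $n=\lfloor m/2\rfloor$ and take two disjoint samples $Y_1,\dots,Y_n$ and $Y_1',\dots,Y_n'$. Put $\eta=h(P,Q)$, $\lambda=2^{-14}$ and $\rho=2^{-29}$. We use the divergence
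$$\Delta(P,Q)=\int\frac{(p-q)^2}{p+q}\,d\mu,$$
with $0/0=0$. It satisfies $h^2\le\Delta\le2h^2$.

**Step 1: A list of candidates.** Let $S_1,S_2,\dots$ be independent subsets of $\{1,\dots,n\}$, each containing every index independently with probability $\rho$. Call this law $\nu_0$. Let $P_i$ be the output of the clean learner on $(Y_s)_{s\in S_i}$, and put $h_i=h(P_i,P)$.

For the analysis only, let $w=2p/(p+q)\in[0,2]$. Given $Y$, let $\nu$ be the law that includes each $s$ independently with probability $\rho w(Y_s)$. Bounding each Bernoulli KL divergence by the $\chi^2$ divergence gives
$$\mathbb E\,\mathrm{KL}(\nu\|\nu_0)\le2\rho n\,M(w-1)^2=\rho n\,\Delta(P,Q)\le2\rho n\eta^2.$$
Apply Lemma A.2 conditionally on $Y$ to obtain $K$. The pairs $(Y_s,\mathbf 1\{s\in S_K\})$ are independent, and $\Pr(s\in S_K,\,Y_s\in E)=\rho P(E)$ for every measurable $E$. So, given $S_K$, the selected observations are independent draws from $P$. With Lemma A.1 we obtain
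$$\mathbb E\,h_K^2\le4r(\rho n),\qquad\mathbb E\log(2K)\le2\log2+2\rho n\eta^2.\tag{2}$$

**Step 2: Pairwise tests.** We use the test function of Suresh (2021), corrected for the known component $Q$. Define
$$\phi_{ij}=\frac{p_j-p_i}{p_i+p_j},\qquad D_{ij}=\Delta(P_i,P_j),\qquad T_{ij}=\frac2n\sum_{s=1}^n\phi_{ij}(Y_s')-Q\phi_{ij}.$$
Condition on the candidates, and abbreviate $\phi=\phi_{ij}$ and $D=D_{ij}$. Then $T_{ij}=-T_{ji}$, $|T_{ij}|\le3$ and $\mathbb ET_{ij}=P\phi$.

Since $(P_i+P_j)\phi=0$ and $(P_j-P_i)\phi=D$, we have $P_i\phi=-D/2$. Also $\|\phi\sqrt{p_i}\|\le\sqrt D$ and $|\phi|\le1$, so
$$\|\phi\sqrt p\|\le\sqrt D+h_i,\qquad\|\phi\sqrt q\|\le\sqrt D+h_i+\eta.$$
Hence $M\phi^2\le3(D+h_i^2+\eta^2)$. Writing $p-p_i=(\sqrt p-\sqrt{p_i})(\sqrt p+\sqrt{p_i})$ and applying Cauchy–Schwarz gives
$$P\phi\le-D/2+h_i(2\sqrt D+h_i)\le-D/4+5h_i^2.$$

Because $e^x\le1+x+x^2$ for $|x|\le1$, the moment generating function of $\sum_s(\phi(Y'_s)-M\phi)$ at $\lambda$ is at most $\exp(\lambda^2nM\phi^2)$. So, with probability at least $1-e^{-u}$,
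$$T_{ij}\le P\phi+2\lambda M\phi^2+\frac{2u}{\lambda n}\le-\frac D8+6h_i^2+6\lambda\eta^2+\frac{2u}{\lambda n}.$$
Take $u=2\log(2i)+2\log(2j)+x$, and note that $\sum_i(2i)^{-2}<1$. A union bound gives a random variable $\xi\ge0$ with $\Pr(\xi>x)\le e^{-x}$ such that, for all $i$ and $j$,
$$T_{ij}\le-D_{ij}/8+6h_i^2+b_i+b_j+G,\tag{3}$$
where $b_i=4\log(2i)/(\lambda n)$ and $G=6\lambda\eta^2+2\xi/(\lambda n)$.

**Step 3: Selection.** We use the penalized rule of Baraud and Birgé (2018). Let $J$ be the smallest minimizer of
$$\Upsilon(i)=b_i+\sup_j(T_{ij}-b_j),$$
and output $P_J$. A minimizer exists because $T$ is bounded and $b_i\to\infty$. By (3),
$$\Upsilon(K)\le6h_K^2+2b_K+G,$$
$$\Upsilon(J)\ge b_J-T_{KJ}-b_K\ge D_{KJ}/8-6h_K^2-2b_K-G.$$
Since $\Upsilon(J)\le\Upsilon(K)$, it follows that
$$h_J^2\le2D_{KJ}+2h_K^2\le194h_K^2+64b_K+32G.$$
Taking expectations and using (2),
$$\mathbb E\,h_J^2\le\Big(\frac{512\rho}\lambda+192\lambda\Big)\eta^2+776\,r(\rho n)+\frac Cn.$$
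The coefficient of $\eta^2$ is at most $1/32$. The other two terms are at most $Cr(m)$, by (1) and $n\ge m/3$. ∎

### A.3 Passing to arbitrary real fractions

**Lemma A.4 (Contraction for any schedule).** Let $I$ be a finite set of times and $V=\sum_{s\in I}\alpha_s^2$. For every $Q$ there is an estimator $\widetilde P$, based on independent $X_s\sim\alpha_sP+(1-\alpha_s)Q$ for $s\in I$, such that
$$\mathbb E\,h^2(\widetilde P,P)\le\tfrac18h^2(Q,P)+Cr(V)\qquad\text{for all }P\in\mathcal P.$$

The comparison in Step 1 is an instance of the "less noisy" order of Körner and Marton (1977), in the $\chi^2$ form studied by Makur and Polyanskiy (2018).

*Proof.* **Step 1: Comparison of experiments.** Let $Y_s$ be a draw from $(P+Q)/2$ with probability $\alpha_s^2$, and an erasure symbol otherwise. Take all the $X_s$ and $Y_s$ independent given $P$.

Let $\pi$ be a finitely supported prior on $\mathcal P$, and consider estimating $W=\sqrt p\in H$ under squared norm loss. An observation with conditional density $f_P$ lowers the Bayes risk by the variance of the posterior mean, which is
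$$\int\frac{\big\|\mathbb E_\pi[(W-\mathbb E_\pi W)f_P(y)]\big\|^2}{\mathbb E_\pi f_P(y)}\,dy.$$
Put $\bar p=\mathbb E_\pi p$ and $c(x)=\mathbb E_\pi[(W-\mathbb E_\pi W)p(x)]$. For $X_s$ the reduction is
$$\int\frac{\alpha_s^2\|c\|^2}{\alpha_s\bar p+(1-\alpha_s)q}\,d\mu\ \ge\ \alpha_s^2\int\frac{\|c\|^2}{\bar p+q}\,d\mu.$$
For $Y_s$ it is exactly half of the right-hand side. So $X_s$ gives at least as large a reduction as $Y_s$, for every $\pi$.

Conditioning on the other observations only changes $\pi$. We may therefore replace the $Y_s$ by the $X_s$ one at a time, and the Bayes risk never increases.

The number of unerased $Y_s$ is a sum of independent Bernoulli variables with mean $V$. By Lemmas A.3 and A.1, the Bayes risk from $(X_s)_{s\in I}$ is therefore at most $\mathbb E_\pi B(P)$, where
$$B(P)=\tfrac1{32}h^2(Q,P)+Cr(V).$$

**Step 2: Removing the prior.** Let $\mathcal K\subset L^2(\mu^{\otimes I};H)$ consist of the maps with values in the unit ball of $H$. This set is closed, bounded and convex, hence weakly compact. It contains all the posterior means.

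The function $F_P(g)=\mathbb E_P\|g(X)-\sqrt p\|^2-B(P)$ is convex on $\mathcal K$. It is norm continuous by bounded convergence, because the law of $X$ is dominated by $\mu^{\otimes I}$. Hence it is weakly lower semicontinuous.

The minimax theorem of Fan (1953) allows a minimum over a compact convex set to be exchanged with a supremum over a convex set, when the function is convex and lower semicontinuous in the first variable and affine in the second. Thus
$$\min_{g\in\mathcal K}\sup_{P}F_P(g)=\sup_\pi\min_{g\in\mathcal K}\mathbb E_\pi F_P(g)\le0.$$

Take a minimizer $g$ and set $\sqrt{\tilde p}=g(X)_+/\|g(X)_+\|$. If $g(X)_+=0$, output $Q$. In both cases $h(\widetilde P,P)\le2\|g(X)-\sqrt p\|$, so the risk is at most $4B(P)$. ∎

### A.4 Identifying real observations

Fix $Q$ and an integer $k\ge2$. Partition $\mathcal X$ into measurable sets $A_1,\dots,A_k$, some possibly empty, with $\mu(A_j^c)>0$ for every $j$. Let $Q^j=Q(\cdot\mid A_j^c)$. If $Q(A_j)=1$, let $Q^j$ be a fixed distribution on $A_j^c$.

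A *$k$-deletion step at $Q$* draws $J$ uniformly from $\{1,\dots,k\}$, publishes $Q^J$, and keeps the next observation if it lies in $A_J$. Forbidding a random set of outputs is the device behind the red-list watermark of Kirchenbauer et al. (2023).

We have $h^2(Q^j,Q)=2-2\sqrt{1-Q(A_j)}\le2Q(A_j)$, and $Q^j$ gives no mass to $A_j$. Hence, conditionally on the past before $J$ is drawn,
$$\mathbb E\,h^2(Q^J,P)\le2h^2(Q,P)+\frac4k,\qquad\Pr(X_s\text{ is kept},\,X_s\in E)=\frac{\alpha_s}kP(E).\tag{4}$$
Any partition will do for the proofs. When $\mu$ has no atoms, one can take cells of equal $Q$-mass, and then every published model satisfies $h^2(Q^J,Q)\le2/k$.

### A.5 Proof of Theorem 3.3

**Step 1: Epochs.** For $j\ge3$, let $x_j=2^j$ and let $t_j$ be the first $t$ with $N_t\ge x_j$, or $\infty$ if there is none. These times are deterministic. Note that $N_t\ge x$ if and only if $1+V_t+R_tr(x)\ge x$.

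One iteration raises $V_t+R_tr(x)$ by at most $3$. So, if $t_j$ is finite,
$$1+V_{t_j}+R_{t_j}r(x_{j+1})\le1+V_{t_j}+R_{t_j}r(x_j)<x_j+3.$$
Suppose $t_{j+1}$ is also finite. Let $V$ and $R$ be the sums of $\alpha_s^2$ and $\alpha_s$ over $t_j<s\le t_{j+1}$. Then
$$V+R\,r(x_{j+1})\ge x_j-3\ge x_j/2.\tag{5}$$

**Step 2: The learner.** Fix a countable Hellinger-dense set $\mathcal D$ of distributions. At time $t_j$ the learner holds a model $Q_j\in\mathcal D$. The model $Q_3$ is arbitrary and is also published before $t_3$. If $t_{j+1}=\infty$, the learner publishes $Q_j$ from time $t_j$ onward. Otherwise it acts as follows for $t_j\le t<t_{j+1}$.

**Case 1: $V\ge x_j/4$.** Publish $Q_j$ throughout, and apply Lemma A.4 to the resulting observations.

**Case 2: $V<x_j/4$.** Perform independent $k$-deletion steps at $Q_j$, with $k=\lceil4/r(x_{j+1})\rceil\le6/r(x_{j+1})$. Apply the clean learner to the kept observations. By (5), $R/k\ge x_j/24$. By (4) and Lemma A.1, the result has risk at most $4r(x_j/24)$.

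In either case, let $Q_{j+1}$ be the first element of $\mathcal D$ within squared distance $r(x_{j+1})$ of the result. Only countably many estimators from Lemma A.4 are ever used, so the learner is measurable.

**Step 3: The recursion.** Let $e_j=\sup_P\mathbb E\,h^2(Q_j,P)$. Rounding to $\mathcal D$ at most doubles the risk and adds $2r(x_{j+1})$. In both cases, using (1),
$$e_{j+1}\le\tfrac14e_j+Cr(x_{j+1}).$$
Since $e_3\le2\le8r(x_3)$ and $r(x_j)\le2r(x_{j+1})$, induction gives $e_j\le\max(8,2C)\,r(x_j)$.

For $t_j\le t<t_{j+1}$, (4) gives $\delta_t\le2e_j+r(x_{j+1})$. As $N_t<x_{j+1}$, this is at most a universal multiple of $r(N_t)$. For $t<t_3$, we have $\delta_t\le2\le8r(N_t)$. The last assertion of the theorem follows from $N_t\ge\alpha^2t$ and (1). ∎

### A.6 Proofs of Theorem 3.4 and Corollary 3.5

Put $k(x)=\lceil4/r(x)\rceil$, and let $m_t$ be the number of observations kept by time $t$. At time $t$, apply the clean learner to those observations and perform a $k(m_t)$-deletion step at its output.

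By (4), observation $s$ is kept with conditional probability $\alpha_s/k(m_{s-1})$, and a kept observation has conditional law $P$. The probability does not depend on the values kept earlier. So, given $m_t$, the kept values are independent draws from $P$, and (4) bounds the risk by $3\,\mathbb E\,r(m_t)$.

Write $N=N_t^\circ$. While $m_{s-1}<N$, the probability of keeping observation $s$ is at least $\alpha_s/k(N)$. We can therefore couple $m_t$ with a sum $Z$ of independent Bernoulli variables so that $m_t\ge\min(N,Z)$, where
$$\mathbb EZ=R_t/k(N)\ge(N-1)/6.$$
Lemma A.1 and (1) give
$$\mathbb E\,r(m_t)\le r(N)+4r\big((N-1)/6\big)\le49\,r(N).$$
The last step uses $(N-1)/6\ge N/12$ if $N\ge2$, and $r(N)\ge1$ otherwise. This proves Theorem 3.4.

For the corollary, choose $r\to0$ as in Section 3. If $R_t\to\infty$, then $N_t^\circ\to\infty$ because $r$ is positive, so $\delta_t\to0$. If $\sum_t\alpha_t<\infty$, then all observations are synthetic with probability $\kappa=\prod_t(1-\alpha_t)>0$. Given this event, the law of $\widehat P_t$ does not depend on the target. Hence $\delta_t\ge\kappa h^2(P,P')/4$ for any $P,P'\in\mathcal P$. ∎

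## B Smooth Densities: Technical Details and Proofs

### B.1 Proof of Theorem 4.1

We use Assouad's method (see Tsybakov, 2009). Let $I=1+\sum_{s\le t}\alpha_s(\alpha_s+\delta_{s-1})$ and $\ell=\lceil I^{1/(2\beta+d)}\rceil$.

**Step 1: The hypotheses.** Fix a nonzero smooth function $\psi$, compactly supported in $(0,1)^d$, with $|\psi|\le1$ and $\int\psi=0$. Divide $[0,1]^d$ into $J=\ell^d$ equal cubes. Let $\psi_j$ be the copy of $\psi$ rescaled to cube $j$ and multiplied by $b=c_0\ell^{-\beta}$. For a small enough $c_0\le1/12$, depending only on $\beta$ and $d$, all the densities
$$p_\sigma=1+\sum_j\sigma_j\psi_j,\qquad\sigma\in\{-1,1\}^J,$$
belong to $\mathcal H$. Let $\sigma^j$ be $\sigma$ with its $j$th sign reversed. Then
$$h^2(P_\sigma,P_{\sigma^j})\ge\int\psi_j^2=c_1b^2/J,\qquad c_1=\int\psi^2.$$

**Step 2: Information in one observation.** Let $Q$ be the published model, let $\alpha>0$ be the real fraction, and put $M_\sigma=\alpha P_\sigma+(1-\alpha)Q$. Bounding KL by $\chi^2$ gives
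$$\sum_j\mathrm{KL}(M_\sigma\|M_{\sigma^j})\le4b^2\alpha^2\int\frac{dx}{\alpha/2+(1-\alpha)q(x)}.$$
Where $q\ge1/8$, the denominator is at least $1/8$. Where $q<1/8$, it is at least $\alpha/2$, and $(\sqrt{p_\sigma}-\sqrt q)^2\ge1/8$. The second region therefore has volume at most $8h^2(Q,P_\sigma)$. Hence the sum is at most
$$64b^2\alpha\big(\alpha+h^2(Q,P_\sigma)\big).$$
This bound also holds when $\alpha=0$.

**Step 3: Conclusion.** Let $\mathbf P_\sigma$ be the joint law of the private randomness and $X_1,\dots,X_t$. By the chain rule,
$$\frac1J\sum_j\mathrm{KL}(\mathbf P_\sigma\|\mathbf P_{\sigma^j})\le\frac{64b^2I}J\le64c_0^2\le\frac12.$$
By the inequalities of Pinsker and Jensen, the average of $\mathrm{TV}(\mathbf P_\sigma,\mathbf P_{\sigma^j})$ over $\sigma$ and $j$ is at most $1/2$. For uniform $\sigma$, every estimator of $\sigma$ therefore gets at least $J/4$ signs wrong in expectation.

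Estimate $\sigma_j$ by the sign whose root density on cube $j$ is closer in $L^2$ to $\sqrt{\hat p_t}$. Each wrong sign contributes at least $c_1b^2/(4J)$ to the loss. Thus $\delta_t\ge c_1b^2/16\ge cI^{-a}$. ∎

### B.2 Proof of Corollary 4.2

Take $r(x)=\min(2,Ax^{-a})$ with $A\ge2$ large enough. Then $N_t\ge1+V_t$ and $N_t^{1+a}\ge R_t$, so Theorem 3.3 gives $\delta_t\lesssim\varepsilon_t$.

Conversely, suppose $\delta_s\le K\varepsilon_s$ for all $s$. Whenever $\alpha_s>0$,
$$\varepsilon_{s-1}\le(1+R_{s-1})^{-a/(1+a)}\le R_s^{-a/(1+a)}.$$
Therefore
$$\sum_{s\le t}\alpha_s\delta_{s-1}\le K\int_0^{R_t}x^{-a/(1+a)}dx\le2KR_t^{1/(1+a)}.$$
Theorem 4.1 now gives $\delta_t\ge c(1+2K)^{-a}\varepsilon_t$.

For $\alpha_t=t^{-\gamma}$ we have $R_t\asymp t^{1-\gamma}$. Also $V_t\asymp t^{1-2\gamma}$ if $\gamma<1/2$, and $V_t=O(\log t)$ otherwise. The exponents $1-2\gamma$ and $(1-\gamma)/(1+a)$ are equal at $\gamma=a/(1+2a)<1/2$. ∎

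## C Total Variation: Technical Details and Proof

We prove Theorem 4.3. We may assume that $C$ is a positive integer. Fix
$$\tau=256C,\qquad L=400\tau+1,\qquad k=\lceil100\tau/(1-\alpha)\rceil,\qquad G=400\tau k.$$
Let $B$ be a large integer, and put $B_l=G^{L-l}B$ for $1\le l\le L$. Asymptotic notation refers to $B\to\infty$ with the other parameters fixed.

**Step 1: The class.** Choose a code $\mathcal C_l\subset\{0,1\}^{B_l}$ with $\lceil e^{B_l/8}\rceil$ words at pairwise Hamming distance greater than $B_l/4$. A greedy choice works, since by Hoeffding's inequality a ball of radius $B_l/4$ contains at most a fraction $e^{-B_l/8}$ of all words. Let $\mathcal C_0$ be a singleton.

For each level $1\le l\le L$ and each $v\in\mathcal C_{l-1}$, the sample space contains a *cell* $(l,v)$. It consists of $2B_l$ points indexed by $(i,b)\in\{1,\dots,B_l\}\times\{0,1\}$. The space also contains a *bulk* of $2B$ points, indexed by $\{1,\dots,B\}\times\{0,1\}$.

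Let $n$ be $2k$ times the total number of points in cells. Then $n\ge e^{B/8}$ and $\log n=O(B)$. Let $U$ be the distribution with mass $k/n$ at every cell point and $1/(4B)$ at every bulk point.

For $w=(w_0,\dots,w_L)\in\mathcal C_0\times\dots\times\mathcal C_L$, call the cells $(l,w_{l-1})$ *active*. Obtain $P_w$ from $U$ by two changes.

- In the active cell of level $l$, give $(i,b)$ mass $1/n$ if $b=w_l(i)$, and mass zero otherwise.
- Spread the removed mass, $\varepsilon=(2k-1)\sum_lB_l/n$, equally over the $B$ bulk points $(i,w_L(i))$.

Then $\mathrm{TV}(P_w,U)=\varepsilon$. Set $A=8n\varepsilon$, so that $2\le A=O(B)$.

**Step 2: The clean learner.** With $m<8n$ observations, output $U$. The error is $\varepsilon\le A/m$.

With $m\ge8n$, decode $w_1,\dots,w_L$ in order. Once $w_{l-1}$ is known, each observation in cell $(l,w_{l-1})$ reveals one coordinate of $w_l$. The word is determined unless more than $B_l/4$ coordinates are missed. That has probability at most
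$$2^{B_l}e^{-mB_l/(4n)}\le e^{-mB/(8n)}.$$
Output $P_w$ if decoding succeeds, and $U$ otherwise. For $B\ge\log L$, the risk is at most $\varepsilon Le^{-mB/(8n)}\le A/m$. This proves part 1.

**Step 3: A budget for the recursive learner.** Suppose a recursive learner has risk at most $CA/t$ for all $t\ge1$. Draw $w$ uniformly and let $T=\tau n$. Put
$$\Lambda(t)=\sum_{s=1}^t\mathrm{TV}(\widehat P_{s-1},U),\qquad\Lambda_*=4\big(1+T\varepsilon+CA(1+\log T)\big)=O(B^2).$$
Then $\mathbb E\Lambda(T)\le\Lambda_*/4$ and $\mathbb E\,\mathrm{TV}(\widehat P_T,P_w)\le\varepsilon/32$. By Markov's inequality, with probability at least $1/2$,
$$\Lambda(T)\le\Lambda_*\qquad\text{and}\qquad\mathrm{TV}(\widehat P_T,P_w)\le\varepsilon/8.\tag{6}$$

Call a cell point $x$ *probed* at step $s$ if $\widehat P_{s-1}(x)<k/(2n)$. Let $u_l(v,t)$ count the pairs $(s,x)$ with $s\le t$, $x$ in cell $(l,v)$, and $x$ probed at step $s$. Then
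$$\sum_vu_l(v,t)\le2n\Lambda(t)/k.$$
Let $\gamma_l=nB_l/100$, and let $\sigma_l$ be the last $t\in\{0,\dots,T\}$ with $u_l(w_{l-1},t)\le2\gamma_l$. The count at time $t+1$ is known at time $t$. So $\sigma_l$ is a stopping time for the filtration generated by $w$, the private randomness and the observations.

We define a list $\mathcal G_l(t)$ of guesses for $w_l$. For $l<L$, it is
$$\{v\in\mathcal C_l:u_{l+1}(v,t)>\gamma_{l+1}\}$$
if $\Lambda(t)\le\Lambda_*$, and is empty otherwise. For $l=L$, it contains one word, whose bulk masses are closest in $\ell^1$ to those of $\widehat P_t$. Every list has at most $200\Lambda_*$ elements.

**Step 4: The guesses fail up to time $\sigma_l$.** Let $E_l=\{w_l\in\mathcal G_l(\sigma_l)\}$. We show that $\Pr(E_l)\to0$.

Define a reference target $P'$ as follows. It agrees with $P_w$ on the cells of levels $1,\dots,l-1$. It gives mass $1/(2n)$ to every point of the active cell of level $l$, and $k/n$ to all other cell points. Its remaining mass is uniform on the bulk.

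The target $P'$ depends only on $w_0,\dots,w_{l-1}$. Let $\Pr'$ be the law obtained by drawing $w$ uniformly and running the learner on $P'$. Under this law, $w_l$ is independent of $\mathcal G_l(\sigma_l)$, so
$$\Pr{}'(E_l)\le200\Lambda_*e^{-B_l/8}.$$

Given $w$ and the past, the $\chi^2$ divergence between the two laws of $X_s$ is
$$\chi_s^2=\sum_x\frac{\alpha^2(P_w(x)-P'(x))^2}{\alpha P'(x)+(1-\alpha)\widehat P_{s-1}(x)}.$$
Four kinds of points contribute.

| Points | Bound per point and step | Bound on the total for $s\le\sigma_l$ |
|---|---|---|
| Active at level $l$, probed | $1/(2n)$ | $\gamma_l/n$ |
| Active at level $l$, not probed | $1/(2(1-\alpha)kn)$ | $\tau B_l/((1-\alpha)k)$ |
| Active at levels $l+1,\dots,L$ | $k/n$ | $4\tau kB_l/G$ |
| Bulk | $4\varepsilon^2/B$ | $8\tau n\varepsilon^2$ |

The third row uses $\sum_{j>l}B_j\le2B_l/G$. The first three totals are each at most $B_l/100$, and the fourth equals $\tau A^2/(8n)\to0$. So, for large $B$, we have $\sum_{s\le\sigma_l}\chi_s^2\le B_l/25$ on every path.

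Let $Z_t$ be the likelihood ratio of $\Pr$ to $\Pr'$ up to time $t$. Under $\Pr$, the process $Z_t/\prod_{s\le t}(1+\chi_s^2)$ is a martingale with mean one. Optional stopping gives
$$\mathbb E'Z_{\sigma_l}^2=\mathbb EZ_{\sigma_l}\le e^{B_l/25}.$$
By Cauchy–Schwarz,
$$\Pr(E_l)^2\le e^{B_l/25}\cdot200\Lambda_*e^{-B_l/8}\longrightarrow0.$$

**Step 5: The contradiction.** For large $B$, there is positive probability that (6) holds and none of $E_1,\dots,E_L$ occurs. Work on this event.

For $l<L$, the failure of $E_l$ means that $u_{l+1}(w_l,\sigma_l)\le\gamma_{l+1}$. Each step adds at most $2B_{l+1}$ to this count. Hence
$$\sigma_{l+1}\ge\min\big(T,\ \sigma_l+\lfloor n/200\rfloor\big).$$
Since $\lfloor n/200\rfloor\ge n/400$ and $L-1=400\tau$, it follows that $\sigma_L=T$.

The bulk masses of two different words of $\mathcal C_L$ are more than $\varepsilon/2$ apart in $\ell^1$. By (6), the bulk masses of $\widehat P_T$ are within $\varepsilon/4$ of those of $P_w$. So $\mathcal G_L(T)=\{w_L\}$, which means that $E_L$ occurs. This contradiction proves part 2. ∎
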